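\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[noend,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\List}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Polylogarithmically many samples for $k$-means clustering of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polylogarithmically many samples for $k$-means of convex sets}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask how many random points of a convex set in $\R^d$ are needed to find $k$ centers whose $k$-means loss on the entire set is within a factor $1+\eps$ of the optimum. A coreset must have more than $k$ points, and a recent construction for convex sets draws $k^{\Theta(d)}$ of them. We prove that exponentially fewer points than centers suffice: $(2\log k)^{\mathrm{poly}(1/\eps)}$ samples are enough, for every convex set, in every dimension, and without extra centers. The result extends to all log-concave distributions, and to $n$ sets that share the centers at the price of a factor quasi-polynomial in $n$. We also prove that $(\log k)^{\Omega(\eps^{-1/5})}$ samples are necessary. For small $\eps$ and large $k$, the sample complexity is therefore $(\log k)^{\eps^{-\Theta(1)}}$. In contrast, approximating the loss of every set of centers takes $\Omega(k^{2/3})$ samples already for a segment. Our bounds concern the number of samples, not the running time.
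\end{abstract}

\section{Introduction}
Denisov, Dolev, Feldman and Segal~\cite{DDFS} study $k$-means clustering of segments and convex sets, where the loss is an integral over the input. They replace each set by finitely many points, which are then clustered. For a convex set in $\R^d$ and squared distances, their Algorithm~3 draws at least $(20k)^{3d}$ uniform points.

How many points are really needed? Any method that clusters its sample seems to need at least $k$, as otherwise there are more centers than data. For general distributions this intuition is correct. We show that for convex sets it is wrong by an exponential margin.

\subsection{Clustering convex sets from samples}
\begin{definition}
A random vector in $\R^d$ is \emph{log-concave} if it has a density $e^{-V}$ on an affine subspace of positive dimension, where $V$ is convex and may take the value $+\infty$. For a finite set $Q\subset\R^d$ of \emph{centers}, let
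\[
D(x,Q):=\min_{y\in Q}|x-y|^2,\quad \loss(X,Q):=\E D(X,Q),\quad \opt_k(X):=\min_{|Q|\le k}\loss(X,Q).
\]
\end{definition}
A uniform point of a segment, or of a compact convex set of any positive dimension, is log-concave. So is a Gaussian vector.

\begin{problem}[Clustering from samples]\label{prob}
We are given $k\ge2$, $\eps\in(0,1/10]$, weights $w_1,\dots,w_n>0$, and $N$ independent samples from each of $n$ unknown log-concave vectors $X_1,\dots,X_n$ in $\R^d$. Put
\[
\loss(Q):=\sum_{i=1}^n w_i\,\loss(X_i,Q),\qquad \opt:=\min_{|Q|\le k}\loss(Q).
\]
Find a set $Q$ with $|Q|\le k$ and $\loss(Q)\le(1+\eps)\opt$.
\end{problem}
Unit weights give the loss of~\cite{DDFS} for segments, and volumes give their loss for convex sets. As in their $k$-means corollary and their experiments, distances are squared and the centers are unweighted.

Our main result, Theorem~\ref{th:main}, solves Problem~\ref{prob} for one set with $N=(2\log k)^{\eps^{-O(1)}}$, independently of $d$. Theorem~\ref{th:lower} shows that the exponent must indeed be a power of $1/\eps$.

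\subsection{Coresets and samples}
\textbf{Coresets.} A coreset approximates the loss of every set of $k$ centers. It has more than $k$ points, since otherwise its own loss can be made zero. For point sets the worst-case size is $\Omega(k/\eps^2)$~\cite{CLSS}; see~\cite{HHLX} for tight bounds. One could try to synthesize a large coreset from a small sample, but Proposition~\ref{pr:strong} shows that this takes $\Omega(k^{2/3})$ samples even for a segment. Solving the problem is thus exponentially cheaper than summarizing it.

\textbf{Learning centers.} The minimax theory of $k$-means goes back to~\cite{BLL}, and the optimal rates were recently found in~\cite{Rates}. For distributions on the unit ball in fixed dimension, it is shown there that finding centers to accuracy $\eps k^{-2/d}$ takes $\Theta(k)$ samples, and that estimating the optimal loss takes $\Theta(k/\log k)$. Theorem~\ref{th:main} does both with polylogarithmically many samples when the distribution is log-concave.

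\textbf{Learning the set.} A log-concave density can be learned in total variation from a number of samples that does not involve $k$ but is exponential in $d$~\cite{DKS,KDR}. This is already a power of $k$ when $d\approx\log k$, which is where our hard instances lie. We know of no earlier bound for Problem~\ref{prob} that holds in all dimensions and is sublinear in $k$.

\subsection{Novelty}
The covariance of a log-concave vector determines its optimal loss up to a constant factor. It also determines an \emph{effective dimension} $M\le 3\ln k$, which roughly counts the directions that $k$ centers can resolve. Given the covariance up to a constant factor, we build a list of $\exp(\mathrm{polylog}\,k)$ candidate solutions, one of which is nearly optimal. Samples are then used to choose among them. Three facts make the list short.

\textbf{Few directions matter.} For fixed $\eps$, all but $O(M)$ directions contribute only an additive constant to the loss, up to a small relative error (Lemma~\ref{le:tail}).

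\textbf{Most centers are dispensable.} When $M$ is large, an $e^{-\Omega(M)}$ fraction of the budget achieves nearly the optimal loss (Lemma~\ref{le:fewer}). Indeed, a short run of the Langevin diffusion barely moves a point, yet leaves it equally well served by exponentially many of the optimal centers.

\textbf{One solution serves many sets.} The saved budget pays for centers that work simultaneously for all distributions whose relative entropy to a reference density is a small multiple of $M$ (Lemma~\ref{le:wide}). Such distributions may be almost disjoint. At this coarse resolution, $\exp(\mathrm{poly}(M))$ reference densities suffice.

\textbf{Relation to prior techniques.} We rely on the slicing theorem of Klartag and Lehec~\cite{KL} and on Guan's bound~\cite{Guan}. Appendix~\ref{ap:entropy} derives from them the entropy estimates that we need; we regard these as tools and make no priority claim for them. The effective dimension is a form of Shannon's reverse water-filling~\cite{CT}, and rate--distortion bounds for log-concave sources appear in~\cite{MK}. Counting Lipschitz functions through polynomial approximation is as in~\cite{BK}. Deducing short-time expansion of small sets from long-time expansion is familiar from~\cite{ABS}. We also use the small-ball method~\cite{KM} and a center-deletion argument of the kind found in~\cite{FLNS}.

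\subsection*{Paper structure}
Section~\ref{sec:results} gives the algorithms and the theorems, and Section~\ref{sec:app} gives an application. The proofs are in the appendix. Appendix~\ref{ap:entropy} contains the entropy estimates, Appendix~\ref{ap:scale} bounds the optimal loss and removes the irrelevant directions, and Appendix~\ref{ap:wide} reduces the number of centers. Appendices~\ref{ap:alg1} and~\ref{ap:alg2} analyze the two algorithms, and Appendix~\ref{ap:lower} proves the lower bounds.

\section{Theoretical Results}\label{sec:results}
\subsection{Notation and Definitions}
\textbf{Notations.} The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We write $\log$ for $\log_2$ and $\|U\|_p:=(\E|U|^p)^{1/p}$. Unless stated otherwise, $Z$ is a standard Gaussian vector independent of everything else. Differential entropy $h$, entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats, and we use their basic properties~\cite{CT} freely. $W_2$ is the quadratic Wasserstein distance. The accuracy parameter $\eta>0$ is always below a sufficiently small absolute constant.

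\begin{definition}[frame]\label{def:frame}
A log-concave vector $U$ is \emph{isotropic} if $\E U=0$ and $\Cov\, U=\Id$. It is \emph{round} if $|\E U|\le1$ and $\frac12\Id\preceq\Cov\, U\preceq2\,\Id$. A \emph{frame} consists of a $p$-dimensional affine subspace, an orthonormal coordinate system on it, and numbers $\lambda_1\ge\dots\ge\lambda_p>0$. A log-concave vector $X$ \emph{fits} the frame if it lies in this subspace and dividing its $j$th coordinate by $\sqrt{\lambda_j}$, for every $j$, gives a round vector.
\end{definition}

\begin{definition}[scale and head]\label{def:scale}
For a frame and $t>0$, let
\[
R(t):=\frac12\sum_j\ln\Big(1+\frac{\lambda_j}t\Big),\qquad M(t):=\sum_j\min\Big\{1,\frac{\lambda_j}t\Big\}.
\]
Define $\theta$ by $R(\theta)=\ln k$. The \emph{effective dimension} is $M:=M(\theta)$, and the \emph{scale} is $\Delta:=\theta M=\sum_j\min\{\theta,\lambda_j\}$. Let $m:=\lceil M/\eta^6\rceil$. If $X$ fits the frame, its \emph{head} $X'$ is obtained by setting all coordinates after the $m$th to zero.
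\end{definition}

We use the following known results.
\begin{theorem}\label{th:known}
Let $U$ be a log-concave vector in $\R^p$.
\begin{enumerate}[(i)]
\item \textup{(Pr\'ekopa, Borell; see~\cite{BGVV}.)} Non-constant affine images of $U$, and sums of independent log-concave vectors, are log-concave. For every seminorm $\varphi$ and $r\ge2$, $\|\varphi(U)\|_r\lesssim r\|\varphi(U)\|_2$.
\item \textup{(Slicing~\cite[Eq.~(6)]{KL}.)} If $\Cov\,U$ is invertible, then $h(U)\ge\frac12\ln\det\Cov\, U-Cp$.
\item \textup{(Guan~\cite{Guan}; see~\cite[Eqs.~(9), (10), Lemma~2.3]{KL}.)} If $U$ is isotropic and $t>0$, then $\E\big|\E[U\mid\sqrt t\,U+Z]\big|^2\lesssim tp$.
\item \textup{(\cite[Theorem~1.2]{KP}.)} Some $1$-Lipschitz map sends the law of $U+Z$ to that of $U$.
\item \textup{(Talagrand's inequality; see~\cite{BL}.)} If $\mu$ has density $e^{-V}$ and $V-t|x|^2/2$ is convex, then $W_2^2(\mu',\mu)\le\frac2t\KL(\mu'\|\mu)$ for all $\mu'$.
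\item \textup{(Wang~\cite{Wang}; see~\cite[Section~5.6]{BGL}.)} If $V$ is smooth and convex, the semigroup $P_t$ generated by $\sum_j\partial_j^2-\nabla V\cdot\nabla$ satisfies $(P_tg(x))^2\le P_t(g^2)(y)\,e^{|x-y|^2/(2t)}$ for bounded $g\ge0$.
\item \textup{(\cite{FMW}.)} If $U$ has density $e^{-V}$ on $\R^p$, then $\Var\, V(U)\le p$.
\end{enumerate}
\end{theorem}

\subsection{Algorithms}
\subsubsection{Algorithm~\ref{alg:list}.}
The first algorithm sees no samples. It receives one frame for each set and prepares a list of solutions. Call an index $i$ \emph{wide} if its effective dimension satisfies $M_i\ge\eta^{-11}\log(2n)$, and \emph{thin} otherwise. A wide set needs so few centers that it can be given its own. The head of a thin set has so few dimensions that its law can be guessed in total variation. A small set $Q_0$ prevents rare events from dominating the loss.

\begin{algorithm}[ht]
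\caption{$\textsc{Candidates}$; see Theorem~\ref{th:list}.}\label{alg:list}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$n$ frames, weights $w_1,\dots,w_n$, an integer $k\ge2$, and $\eta$.}
\Output{A list $\List$ of sets of at most $k$ centers.}
If $k<4n^7/\eta$, let $k_0:=0$ and $Q_0:=\emptyset$. Otherwise let $k_0:=\lceil\eta k/n^6\rceil$, and let $Q_0$ be the union over the frames of the sets from Lemma~\ref{le:rough}(ii) with $k':=k_0/(2n)$.

For each wide $i$, let $\List_i$ be the list from Lemma~\ref{le:wide}.

For each thin $i$, use Lemma~\ref{le:cover} to split the heads of the vectors that fit frame $i$ into groups of total variation diameter at most $(\eta/K)^2$, where $K=(n/\eta)^{C}$ is as in~\eqref{eq:safe}. Fix a representative in each group.

\For{every choice of a representative $Y_i$ for each thin $i$ and a set $Q_i\in\List_i$ for each wide $i$}{
Let $Q_T$, with $|Q_T|\le k-k_0$, minimize $\sum_{i\text{ thin}}w_i\,\loss(Y_i,Q_T\cup Q_0)$ up to an additive $\eta\sum_iw_i\Delta_i$.

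Add $Q_0\cup Q_T\cup\bigcup_{i\text{ wide}}Q_i$ to $\List$.
}
\Return $\List$.
\end{algorithm}

\begin{theorem}\label{th:list}
Every set in the output $\List$ of Algorithm~\ref{alg:list} has at most $k$ centers. For all $X_1,\dots,X_n$ that fit the given frames, the following hold.
\begin{enumerate}[(i)]
\item Some $Q\in\List$ has $\loss(Q)\le(1+C\eta)\opt$.
\item $\log|\List|\le\big(2^{\log^2(2n)}\log k\big)^{\eta^{-C}}$.
\item Every $Q\in\List$ has $\big\|\sum_iw_iD(X_i,Q)\big\|_2\le(n/\eta)^C\,\loss(Q)$.
\end{enumerate}
\end{theorem}

\subsubsection{Algorithm~\ref{alg:main}.}
The second algorithm draws three batches of samples. The first removes the dependence on $d$, the second determines the frames, and the third selects a candidate.

\begin{algorithm}[ht]
\caption{$\textsc{Centers}$; see Theorem~\ref{th:main}.}\label{alg:main}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{An instance of Problem~\ref{prob}.}
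\Output{A set of at most $k$ centers, and an estimate of $\opt$.}
Let $\eta:=c\eps$. Draw $N_1:=\lceil Cn^2\eta^{-1}\ln^2k\rceil$ points from each $X_i$, and let $S$ be the linear span of all of them. Decompose $X_i=X_i^S+X_i^\perp$ along $S$ and $S^\perp$.

Draw $\lceil Cn(nN_1)^2\rceil$ points from each $X_i^S$. Let frame $i$ consist of their mean and the nonzero eigenvalues of their covariance, with the eigenvectors as axes.

Let $\List$ be the output of $\textsc{Candidates}$ on these frames.

From fresh samples, estimate $\sum_iw_i\E|X_i^\perp|^2$, and estimate $\sum_iw_i\,\loss(X_i^S,Q)$ for every $Q\in\List$, each by a median of means.

\Return the set $Q\in\List$ with the smallest estimate, and the sum of this estimate and the first one.
\end{algorithm}

\begin{theorem}[main result]\label{th:main}
Algorithm~\ref{alg:main} draws at most
\[
N=\Big(2^{\log^2(2n)}\,\log k\Big)^{\eps^{-C}}
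\]
points from each $X_i$. With probability at least $9/10$, it returns a set $Q$ of at most $k$ centers with $\loss(Q)\le(1+\eps)\opt$, together with a number in $(1\pm\eps)\opt$. In particular, $(2\log k)^{\eps^{-C}}$ uniform points suffice for one convex set of any dimension.
\end{theorem}

\subsection{Lower bounds}
\begin{theorem}\label{th:lower}
For every $\eps\in(0,c)$ and every $k$ that is large enough in terms of $\eps$, there is $d\le\log k$ with the following property. Suppose that an algorithm receives $N$ uniform points of an arbitrary convex body in $\R^d$, and with probability at least $1/2$ returns $k$ centers of loss at most $(1+\eps)\opt$. Then $N\ge(\log k)^{c\eps^{-1/5}}$.
\end{theorem}

\begin{proposition}\label{pr:strong}
Suppose that an algorithm receives $N$ uniform points of an arbitrary segment in $\R$, and with probability at least $9/10$ returns a function that approximates the loss of every set of $k$ centers within a factor $1\pm1/10$. Then $N\ge\frac45k^{2/3}$.
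\end{proposition}

\section{Application: describing a vector quantizer}\label{sec:app}
A set of $k$ centers is a codebook for lossy compression at $\log k$ bits per vector. Sending the codebook itself ordinarily takes $kd$ numbers, which is exponential in this rate. For log-concave sources, Theorem~\ref{th:list} makes the overhead polynomial in the rate, since it suffices to send a position in the list.

\begin{corollary}
Suppose that an encoder knows the law of a log-concave vector $X$, and shares with the decoder only a frame that $X$ fits. Then $(2\log k)^{\eps^{-C}}$ bits suffice to specify a codebook of at most $k$ points with mean squared error at most $(1+\eps)\opt_k(X)$.
\end{corollary}

\subsection*{Conclusion and future work}
For small $\eps$ and large $k$, clustering a convex set takes $(\log k)^{\eps^{-\Theta(1)}}$ samples in the worst case, while producing a coreset takes $k^{\Omega(1)}$. The power of $1/\eps$ in our upper bound is large, and we have not determined the correct one. Our algorithms search over a list and are not claimed to be efficient. We also leave open other loss functions, weighted centers, a polynomial dependence on $n$, and samples that do not reveal which set they came from.

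\appendix
\section{Entropy estimates for round vectors}\label{ap:entropy}
We first show that a little noise adds little entropy per coordinate.

\begin{lemma}\label{le:noise}
If $U$ is round in $\R^p$ and $0<s\le1$, then $h(U+sZ)-h(U)\lesssim s^{2/3}p$.
\end{lemma}
\begin{proof}
An affine change of variables makes $U$ isotropic and leaves the covariance of the noise below $2s^2\Id$. So we may assume that $U$ is isotropic and $s\le2$.

\emph{Step 1: $U$ can be coupled with a standard Gaussian $G$ so that $\E[UG^\top]=c\,\Id$.} The matrices $\E[UG^\top]$, over all couplings, form a compact convex set. By separation it suffices to find, for each matrix $A$, a coupling with $\ip{A}{\E[UG^\top]}\ge c\,\mathrm{tr}A$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $A$, and write $U$ and $G$ in its left and right singular bases. Take $U=T(G)$, where $T$ is the increasing triangular (Knothe) map. Gaussian integration by parts and Jensen's inequality give
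\[
\E[U_jG_j]=\E\,\partial_jT_j\ge\exp\E\ln\partial_jT_j=\exp\big(h(U_j\mid U_{<j})-h(G_j)\big).
\]
By the AM--GM inequality and Theorem~\ref{th:known}(ii) for $(U_1,\dots,U_l)$, we get $\sum_{j\le l}\E[U_jG_j]\ge cl$ for every $l$. Summation by parts yields $\sum_j\sigma_j\E[U_jG_j]\ge c\sum_j\sigma_j\ge c\,\mathrm{tr}A$.

\emph{Step 2.} Let $\rho:=(s/2)^{1/3}$ and $Z:=\rho G+\sqrt{1-\rho^2}\,G'$, with an independent standard Gaussian $G'$. Conditioning on $Z$ multiplies the degree-$l$ Hermite component of $\E[U\mid G]$ by $\rho^l$. Hence
\[
F:=\E[U\mid Z]=c\rho Z+r,\qquad\|r\|_2\le\rho^2\sqrt p .
\]
Let $Y:=\tilde U+sZ$, where $\tilde U$ is an independent copy of $U$, and let $e^{-V}$ be the density of $Y$. Put $J:=\E|\nabla V(Y)|^2$. Since $\nabla V(Y)=\E[Z\mid Y]/s$, we have $\E\ip{\nabla V(Y)}Z=sJ$. Integration by parts gives $\E\ip{\nabla V(Y)}Y=p$.

The function $V$ is convex, so Jensen's inequality gives $\E V(F)\le\E V(U)\le\E V(Y)$. Therefore
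\[
\E\ip{\nabla V(Y)}F\le\E\big[V(F)-V(Y)+\ip{\nabla V(Y)}Y\big]\le p .
\]
It follows that $c\rho sJ\le p+\rho^2\sqrt{pJ}$, and so $s^2J\lesssim(s/\rho+\rho^2)p\lesssim s^{2/3}p$. By de Bruijn's identity, $\frac d{ds}h(\tilde U+sZ)=sJ\lesssim s^{-1/3}p$. Integrating from $0$ proves the lemma.\qed
\end{proof}

\begin{lemma}\label{le:info}
\begin{enumerate}[(i)]
\item If $U$ is round in $\R^b$ and $W$ is any random variable, then $\E|\E[U\mid W]|^2\lesssim1+\sqrt{b\,I(U;W)}$.
\item If $U=(U_F,U_B)$ is round in $\R^f\times\R^b$ and $1\le f\le b$, then $I(U_F;U_B)\lesssim f\ln(eb/f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume that $U$ is isotropic; the term $1$ accounts for the mean. Let $Y:=\sqrt t\,U+Z$. Theorem~\ref{th:known}(v) applies to the law of $U$ given $Y$, so
\[
\E\big|\E[U\mid W,Y]-\E[U\mid Y]\big|^2\le\tfrac2tI(U;W\mid Y)\le\tfrac2tI(U;W).
\]
With Theorem~\ref{th:known}(iii), $\E|\E[U\mid W]|^2\le\E|\E[U\mid W,Y]|^2\lesssim tb+I(U;W)/t$. Optimize over $t$.

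(ii) Let $s:=(f/b)^{3/2}$. By Lemma~\ref{le:noise},
\[
h(U)-h(U_B)\ge h(U+sZ)-Cf-h(U_B+sZ_B)\ge h(sZ_F)-Cf\ge f\ln s-Cf .
\]
Subtract this from $h(U_F)\le Cf$.\qed
\end{proof}

\begin{lemma}\label{le:cover}
Let $0<\delta\le1/2$. The round laws on $\R^p$ can be split into at most
\[
\exp\min\big\{(2p)^{C\delta^{-8}},\,(2p/\delta)^{Cp}\big\}
\]
groups, each having a density $\nu$ such that $\KL(\mu\|\nu)\lesssim\delta p$ for all its members $\mu$.
\end{lemma}
\begin{proof}
Put $s:=\delta^{3/2}$ and $\alpha:=\delta^2$. Let $U,U^*$ be round with $W_2(U,U^*)\lesssim\alpha\sqrt p$, and let $\nu$ be the density of $U^*+sZ$. As $-\ln\nu$ is convex, $\E[-\ln\nu(U)]\le\E[-\ln\nu(U+sZ)]$. Thus, by Lemma~\ref{le:noise} and the joint convexity of $\KL$,
\[
\KL(U\|\nu)\le h(U+sZ)-h(U)+\KL(U+sZ\|\nu)\lesssim\delta p+W_2^2(U,U^*)/s^2\lesssim\delta p .
\]
It remains to cover the round laws by $W_2$-balls of radius $C\alpha\sqrt p$.

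For the first bound, let $U$ be isotropic and $Y_t:=\sqrt t\,U+Z$. The I--MMSE identity~\cite{GSV} and Theorem~\ref{th:known}(iii) give
\[
\KL(Y_t\|Z)=\frac{tp}2-I(U;Y_t)=\frac12\int_0^t\E\big|\E[U\mid Y_u]\big|^2du\lesssim t^2p ,
\]
so $W_2(Y_t,Z)\lesssim t\sqrt p$ by Theorem~\ref{th:known}(v). Take $t=\alpha^2$. By Theorem~\ref{th:known}(iv), $U$ has the law of $T(Y_t)$ for an $\alpha^{-1}$-Lipschitz map $T$. Hence $W_2(U,T(Z))\lesssim\alpha\sqrt p$. Truncating the Hermite expansion of $T$ at degree $q:=\lceil\alpha^{-4}\rceil$ incurs a squared $L^2$ error of at most $\E\|\nabla T(Z)\|_{\mathrm{HS}}^2/q\le\alpha^2p$.

After undoing the affine normalization, every round law is within $C\alpha\sqrt p$ of the law of $P(Z)$, where $P$ is a polynomial map of degree at most $q$ with $\|P(Z)\|_2\lesssim\sqrt p$. These maps lie in a Euclidean ball of dimension at most $p(p+1)^q$. That ball has an $\alpha\sqrt p$-net with at most $(C/\alpha)^{p(p+1)^q}$ points.

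For the second bound, send the mass outside the ball of radius $\sqrt p/\alpha$ to the origin, and round all points to the grid $\alpha\mathbb Z^p$. This leaves a fixed set of $L\le(Cp/\alpha^2)^p$ points. Round their masses down to multiples of $\alpha^4/L$, and put the remainder at the origin. Since $\E|U|^4\lesssim p^2$, each step costs $O(\alpha\sqrt p)$ in $W_2$. There are at most $(1+L/\alpha^4)^L$ outcomes.\qed
\end{proof}

\section{Bounding the loss of one log-concave vector}\label{ap:scale}
In this appendix and the next we fix a frame and use its coordinates. We start with elementary properties of Definition~\ref{def:scale}:
\begin{equation}\label{eq:basic}
1\le M\le3\ln k,\qquad \sum_j\lambda_j\le k^2\Delta,\qquad R(t)-R(2t)\ge M(t)/8 .
\end{equation}
For the first, either some $\lambda_j\ge\theta$, or $M=\sum_j\lambda_j/\theta\ge2\ln k$; also $\min\{1,x\}\le\log(1+x)$. The second holds because $\lambda_j\le k^2\theta$. The third follows from $\ln\frac{1+x}{1+x/2}\ge\frac x{2+2x}$.

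\begin{lemma}\label{le:rough}
\begin{enumerate}[(i)]
\item For every $t>0$ there is a set $Q$ with $|Q|\le e^{R(t)}$ such that $\|D(X,Q)\|_2\lesssim tM(t)$ for every $X$ that fits the frame.
\item For every real $k'\in[2,k]$ there is a set $Q$ with $|Q|\le k'$ such that $\|D(X,Q)\|_2\lesssim(k/k')^6\Delta$ for every such $X$.
\end{enumerate}
Both bounds also hold for the head $X'$.
\end{lemma}
\begin{proof}
(i) Let $a:=\sqrt{tM(t)}$, $b_j:=\sqrt{1+\lambda_j/t}$ and $\varphi(x)^2:=\sum_jx_j^2/(ab_j)^2$. Then $\prod_jb_j=e^{R(t)}$ and $\E\varphi(X)^2\le3$.

For $l\ge0$ consider the ellipsoid $\{\varphi\le2^l\}$, and call a semi-axis long if it exceeds $r_l:=12\cdot4^la$. If none is long, the ellipsoid lies within distance $r_l$ of the origin. Otherwise project it onto its long axes. By the volume argument, the projection has an $r_l$-net of size at most
\[
\prod_{j\text{ long}}\frac{3b_j}{12\cdot2^l}\le\frac{e^{R(t)}}{4\cdot2^l},
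\]
and this net is within $\sqrt2\,r_l$ of every point of the ellipsoid. Let $Q$ consist of the origin and all these nets. If any net is present then $e^{R(t)}\ge12$, so $|Q|\le e^{R(t)}$ in all cases. By construction $D(x,Q)\lesssim a^2(1+\varphi(x)^4)$. Now apply Theorem~\ref{th:known}(i), noting that $\varphi(X')\le\varphi(X)$.

(ii) Define $t\ge\theta$ by $R(t)=\ln k'$. As in~\eqref{eq:basic}, $M(\cdot)\ge1$ on $[\theta,t]$, so each doubling within this interval lowers $R$ by at least $1/8$. Hence $t\le2(k/k')^6\theta$. Since $M(t)\le M$, the claim follows from~(i).\qed
\end{proof}

\begin{lemma}\label{le:lowerloss}
If $X$ fits the frame, then $\opt_k(X)\gtrsim\Delta$.
\end{lemma}
\begin{proof}
Let $Y:=\sqrt t\,X+Z$ and $v_j:=e^{2h(X_j\mid X_{<j})}/(2\pi e)$. The chain rule and the conditional entropy power inequality give
\[
I(X;Y)\ge\sum_j\big(h(Y_j\mid X_{<j})-h(Z_j)\big)\ge\sum_jg(\ln v_j),\qquad g(x):=\tfrac12\ln(1+te^x).
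\]
By Theorem~\ref{th:known}(ii), there is an absolute $c_1>0$ such that all partial sums of $\ln v_j-\ln(c_1\lambda_j)$ are nonnegative. The function $g$ is convex, and $g'(\ln(c_1\lambda_j))$ is nonnegative and nonincreasing in $j$. The tangent-line inequality and summation by parts therefore give
\[
\sum_jg(\ln v_j)\ge\sum_jg(\ln(c_1\lambda_j))=R\big(1/(c_1t)\big).
\]
With $t:=2/(c_1\theta)$, \eqref{eq:basic} yields $I(X;Y)\ge\ln k+M/8$. Let $W$ be the optimal center nearest to $X$. Then
\[
\ln k\ge I(W;Y)=I(X;Y)-I(X;Y\mid W)\ge\ln k+M/8-t\,\opt_k(X)/2 ,
\]
which proves the lemma.\qed
\end{proof}

The next lemma says that the centers cannot exploit the coordinates outside the head. It holds for bad solutions as well as good ones, which matters when several sets share the centers.

\begin{lemma}\label{le:tail}
Let $X$ fit the frame, $X'':=X-X'$ and $\tau:=\E|X''|^2$. For every $Q\subset\R^d$ with $1\le|Q|\le k$,
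\[
\big|\loss(X,Q)-\loss(X',Q)-\tau\big|\lesssim\eta\,\loss(X,Q).
\]
\end{lemma}
\begin{proof}
Put $L:=\loss(X,Q)$ and $a:=L/\Delta$. By Lemma~\ref{le:lowerloss}, $a\gtrsim1$. Let $F:=\{j:\lambda_j\ge\theta\}$ and $f:=|F|\le M$. Then $\sum_{j>f}\lambda_j\le\Delta$, and so $\tau\le3\Delta$. Let $W$ be either the center nearest to $X$ or the center nearest to $X'$. In both cases $L_W:=\E|X'-W|^2\le2L+2\tau\lesssim L$.

We first show that $W$ spends nearly all its entropy on $X_F$. Since $\ln(1+x)-\max\{\ln x,0\}\le\min\{1,x\}$, we have $\frac12\sum_{j\in F}\ln(\lambda_j/\theta)\ge\ln k-M/2$. Comparison with a Gaussian of variance $\theta$ centered at $W_F$ gives $h(X_F\mid W)\le\frac f2\ln(2\pi\theta)+L_W/(2\theta)$. With Theorem~\ref{th:known}(ii), this yields $I(X_F;W)\ge\ln k-CaM$. Hence
\[
H(W\mid X_F)\lesssim aM .
\]
If $F$ is empty, this holds because $\ln k\le M/2$.

Split the coordinates of $X''$ into blocks $B=(b,2b]$ with $b=m,2m,4m,\dots$. Rescale them as in Definition~\ref{def:frame}, and pad the last block with independent standard Gaussians if it is short. By Lemma~\ref{le:info}(ii),
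\[
I(X_B;W)\le I(X_B;X_F)+H(W\mid X_F)\lesssim aM\ln(eb/M).
\]
Lemma~\ref{le:info}(i) then gives
\[
\E\big|\E[X_B\mid W]\big|^2\lesssim\lambda_b\,b\sqrt a\,(M/b)^{1/3}\lesssim a\eta^2\,b\lambda_b .
\]
The numbers $b\lambda_b$ sum to at most $2\sum_{j>m/2}\lambda_j\le2\Delta$. Thus $\E|\E[X''\mid W]|^2\lesssim\eta^2L$.

Let $W''$ be the projection of $W$ onto the axes after the $m$th. Then $|W''|\le|X'-W|$ and $|X-W|^2=|X'-W|^2+|X''|^2-2\ip{X''}{W''}$. Conditioning on $W$ and using Cauchy--Schwarz, we obtain
\[
\big|\E|X-W|^2-L_W-\tau\big|\lesssim\sqrt{\eta^2L\cdot L_W}\lesssim\eta L .
\]
The two choices of $W$ give the two required inequalities.\qed
\end{proof}

\section{Reducing the number of centers}\label{ap:wide}
Throughout this appendix we assume $M\ge\eta^{-11}$, and put
\[
\beta:=\exp(-\eta^9M/2048),\qquad\Gamma:=\Delta/\eta .
\]
As $\eta$ is small, $\beta^{1/8}\le\eta^2/8$. We work in the span of the first $m$ axes, whose dimension is at most $2M/\eta^6$. Let $Q_1$ be the projection onto it of the set from Lemma~\ref{le:rough}(i) with $t=2\theta$. By~\eqref{eq:basic}, for every head $X'$,
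\begin{equation}\label{eq:Q1}
|Q_1|\le ke^{-M/8},\qquad\|D(X',Q_1)\|_2\lesssim\Delta,\qquad\E\big(D(X',Q_1)-\Gamma\big)_+\lesssim\eta\Delta .
\end{equation}
So for sets of centers that contain $Q_1$, capping $D$ at $\Gamma$ changes the loss by $O(\eta\Delta)$.

\begin{lemma}\label{le:fewer}
If $X$ fits the frame, there is a set $Q$ with $|Q|\le4\sqrt\beta\,k$ and $\loss(X',Q)\le\opt_k(X')+C\eta\Delta$.
\end{lemma}
\begin{proof}
Adding arbitrarily small Gaussian noise to $X'$ changes the $L^2$ and $L^4$ norms of its distance to any set by an arbitrarily small amount. We may therefore assume that the law $\mu$ of $X'$ has a density $e^{-V}$ with $V$ smooth and convex and $\nabla V$ Lipschitz. Let $P_t$ be the semigroup of Theorem~\ref{th:known}(vi), which is self-adjoint on $L^2(\mu)$. Let $(\xi_t)$ be the associated stationary diffusion. Fix $k$ optimal centers, and let $y(x)$ be the one nearest to $x$.

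\emph{Pieces.} Let $\rho:=\sqrt\Gamma$. Call $x$ \emph{heavy} if $\mu(B(x,2\rho))\ge e^{M/16}/k$. A point that is not heavy is either farther than $\rho$ from $Q_1$, or lies in a ball of radius $\rho$ about a point of $Q_1$ whose mass is below $e^{M/16}/k$. By~\eqref{eq:Q1}, these points have total mass at most $C\eta^2+e^{-M/16}\lesssim\eta^2$.

Split the heavy points according to $y(x)$, and then further, into $2k$ pieces of mass at most $1/k$ each. Some pieces may be empty. Each piece $A$ has an associated optimal center $y_A$.

\emph{Every piece spreads out.} Let $T:=64\rho^2/M$. For $x\in A$ and $x'\in B(x,2\rho)$, Theorem~\ref{th:known}(vi) gives $(P_T\one_A(x))^2\le e^{M/32}P_T\one_A(x')$. Averaging over $x'$ with respect to $\mu$,
\[
(P_T\one_A(x))^2\le e^{M/32}\frac{\mu(A)}{\mu(B(x,2\rho))}\le e^{-M/32}.
\]
Thus $\ip{\one_A}{P_T\one_A}\le e^{-M/64}\mu(A)$. By the spectral theorem, $t\mapsto\ip{\one_A}{P_t\one_A}$ is log-convex. For $s:=\eta^8\Delta/M$ we have $2s/T=\eta^9/32$, and so
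\begin{equation}\label{eq:spread}
\|P_s\one_A\|_{L^2(\mu)}^2=\ip{\one_A}{P_{2s}\one_A}\le\beta\mu(A).
\end{equation}
The diffusion barely moves in time $s$. Indeed, the spectral theorem gives
\[
\E|\xi_s-\xi_0|^2=2\sum_j\ip{x_j}{(\Id-P_s)x_j}\le2sm\le4\eta^2\Delta .
\]
Since $\opt_k(X')\lesssim\Delta$, it follows that
\begin{equation}\label{eq:move}
\E|\xi_s-y(\xi_0)|^2\le\opt_k(X')+C\eta\Delta .
\end{equation}

\emph{Subsampling.} By reversibility, $\Pr(\xi_0\in A\mid\xi_s=x)=P_s\one_A(x)$. Put $\kappa(x):=\sum_A(P_s\one_A(x))^2$. By~\eqref{eq:spread}, $\E\kappa(\xi_s)\le\beta$. Draw $\lceil2\sqrt\beta\,k\rceil$ pieces uniformly and independently, and let $Q_2$ be the set of their centers.

Fix $x$ and $u>0$, and let $\pi$ be the sum of $P_s\one_A(x)$ over the pieces with $|x-y_A|^2\le u$. If $\pi>0$, then by Cauchy--Schwarz there are at least $\pi^2/\kappa(x)$ such pieces. Using $e^{-z}\le1-\pi+\pi z^{-1/2}$, we get
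\[
\Pr_{Q_2}\big(D(x,Q_2)>u\big)\le\exp\Big(-\frac{\sqrt\beta\,\pi^2}{\kappa(x)}\Big)\le1-\pi+\beta^{-1/4}\sqrt{\kappa(x)} .
\]
The final bound is trivial if $\pi=0$. Here $1-\pi$ is the probability, given $\xi_s=x$, that $\xi_0$ is not heavy or that $|\xi_s-y(\xi_0)|^2>u$. Integrating over $u\in[0,\Gamma]$ and over $x\sim\mu$ gives
\[
\E_{Q_2}\E\min\{D(X',Q_2),\Gamma\}\le\E|\xi_s-y(\xi_0)|^2+\Gamma\big(C\eta^2+\beta^{1/4}\big).
\]
By~\eqref{eq:Q1} and~\eqref{eq:move}, some outcome of $Q:=Q_1\cup Q_2$ has the claimed loss. Finally, $k\ge e^{M/3}$ implies $|Q|\le ke^{-M/8}+2\sqrt\beta\,k+1\le4\sqrt\beta\,k$.\qed
\end{proof}

We now spend part of the saving to serve a whole group of distributions at once.

\begin{lemma}\label{le:wide}
There is a list of at most $\exp\big((2m)^{\eta^{-C}}\big)$ sets, each of at most $\beta^{1/4}k$ centers, with the following property. For every $X$ that fits the frame, some set $Q$ in the list has $\loss(X',Q)\le\opt_k(X')+C\eta\Delta$.
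\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:cover} to the rescaled heads with $\delta:=\eta^{17}$; relative entropy is invariant under the rescaling. We build one set for each group. Every member $\mu$ of the group has $\KL(\mu\|\nu)\lesssim\eta^{11}M$. Hence, with $\Lambda:=\beta^{-1/8}$, Markov's inequality gives
\begin{equation}\label{eq:ratio}
\mu\Big(\frac{d\mu}{d\nu}>\Lambda\Big)\le\frac{\KL(\mu\|\nu)+1}{\ln\Lambda}\lesssim\eta^2 .
\end{equation}
Start with $Q:=Q_1$, and let $C'$ be a large constant. As long as some member $\mu$ has $\E_\mu\min\{D(\cdot,Q),\Gamma\}>\opt_k(\mu)+C'\eta\Delta$, add to $Q$ the set that Lemma~\ref{le:fewer} provides for $\mu$.

Let $g\in[0,\Gamma]$ be the pointwise decrease of $\min\{D(\cdot,Q),\Gamma\}$ in one step. Then $\E_\mu g\ge(C'-C)\eta\Delta$. By~\eqref{eq:ratio}, if $C'$ is large enough,
\[
\E_\nu g\ge\big(\E_\mu g-C\eta^2\Gamma\big)/\Lambda\ge\eta\Delta/\Lambda .
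\]
Since $\E_\nu\min\{D(\cdot,Q),\Gamma\}$ stays in $[0,\Gamma]$, the process stops after at most $\Lambda/\eta^2$ steps. At that point $|Q|\le(1+\Lambda/\eta^2)\cdot4\sqrt\beta\,k\le\beta^{1/4}k$. By the stopping rule and~\eqref{eq:Q1}, $Q$ serves every member of the group.\qed
\end{proof}

\section{Analysis of Algorithm~\ref{alg:list}}\label{ap:alg1}
\begin{proof}[of Theorem~\ref{th:list}]
Let $\Delta^*:=\sum_iw_i\Delta_i$. By Lemma~\ref{le:lowerloss}, $\Delta^*\lesssim\opt$. Call $k$ \emph{small} if $k<4n^7/\eta$, and \emph{large} otherwise.

\textbf{Number of centers.} If $k$ is small, then $M_i\le3\ln k$ shows that every index is thin, and each candidate is just $Q_T$. If $k$ is large, then $k_0/(2n)\ge2$, $k_0\le2\eta k/n^6$ and $|Q_0|\le k_0/2$. A wide index contributes at most $k\exp(-c\eta^{-2}\log(2n))\le k_0/(2n)$ centers. In both cases the total is at most $k$.

\textbf{Claim (iii).} There is $K=(n/\eta)^C$ such that every nonempty $Q\supseteq Q_0$ satisfies
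\begin{equation}\label{eq:safe}
\|D(Y,Q)\|_2\le K\big(\loss(Y,Q)+\Delta_i\big)
\end{equation}
whenever $Y$ fits frame $i$ or is the head of a vector that does. For large $k$ this is Lemma~\ref{le:rough}(ii). For small $k$, compare $Y$ with the origin of the frame. The triangle inequality and Theorem~\ref{th:known}(i) give $\|D(Y,Q)\|_2\lesssim\loss(Y,Q)+\sum_j\lambda_j$, and~\eqref{eq:basic} bounds the last sum by $k^2\Delta_i$. Claim~(iii) follows from~\eqref{eq:safe} and $\Delta^*\lesssim\opt\le\loss(Q)$.

\textbf{Claim (ii).} The head of a thin index has dimension $p\le2\eta^{-17}\log(2n)$. By Pinsker's inequality, the groups in Line~3 are provided by Lemma~\ref{le:cover} with $\delta:=c(\eta/K)^4/p$. The logarithm of their number is at most $(2p/\delta)^{Cp}\le\exp(\eta^{-C}\log^2(2n))$. For a wide index, Lemma~\ref{le:wide} and~\eqref{eq:basic} give $\ln|\List_i|\le(12\eta^{-6}\ln k)^{\eta^{-C}}$. Sum these bounds over the $n$ indices.

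\textbf{Claim (i).} Let $Q^*$ be an optimal set of $k$ centers. Write $\loss'(Q):=\sum_iw_i\,\loss(X_i',Q)$, and let $\loss'_T$ be the part of this sum over the thin indices. By Lemma~\ref{le:tail}, $\loss(Q)$ is within a factor $1\pm C\eta$ of $\loss'(Q)+\sum_iw_i\tau_i$ whenever $|Q|\le k$. So it suffices to find $Q\in\List$ with
\begin{equation}\label{eq:goal}
\loss'(Q)\le(1+C\eta)\,\loss'(Q^*)+C\eta\Delta^* .
\end{equation}

For each wide $i$, choose the set $Q_i$ that Lemma~\ref{le:wide} provides for $X_i$. Then $\loss(X_i',Q_i)\le\loss(X_i',Q^*)+C\eta\Delta_i$.

Next we find $Q^-\subseteq Q^*$ with $|Q^-|\le k-k_0$ and
\begin{equation}\label{eq:delete}
\loss'_T(Q^-)\le(1+C\eta)\,\loss'_T(Q^*)+C\eta\Delta^* .
\end{equation}
For small $k$ take $Q^-=Q^*$. For large $k$, Lemma~\ref{le:rough}(ii) with $k'=k/(2n)$ gives a set $Q^\circ$ with $|Q^\circ|\le k/2$ and $\loss'_T(Q^\circ)\lesssim n^6\Delta^*$. For each point of $Q^\circ$, mark its nearest center in $Q^*$. By the triangle inequality, the squared distance from any $x$ to the marked centers is at most $2D(x,Q^*)+8D(x,Q^\circ)$. Delete $k_0$ unmarked centers uniformly at random. Each is deleted with probability at most $2k_0/k\le4\eta/n^6$, so~\eqref{eq:delete} holds in expectation, and hence for some outcome.

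For each thin $i$, choose the representative $Y_i$ of the group of $X_i'$. Couple the two vectors so that they differ with probability at most $(\eta/K)^2$. By Cauchy--Schwarz and~\eqref{eq:safe}, every nonempty $Q\supseteq Q_0$ satisfies
\[
|\loss(X_i',Q)-\loss(Y_i,Q)|\le\eta\big(\loss(X_i',Q)+\loss(Y_i,Q)+2\Delta_i\big).
\]
Apply this to $Q^-\cup Q_0$ and to $Q_T\cup Q_0$. By the choice of $Q_T$, inequality~\eqref{eq:delete} holds with $Q_T\cup Q_0$ in place of $Q^-$ and a larger constant. Adding the wide indices gives~\eqref{eq:goal}.\qed
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{ap:alg2}
\begin{lemma}\label{le:span}
Draw $N_1$ samples of a log-concave vector $X$ in $\R^d$. With probability at least $1-1/(100n)$, every unit vector $u$ that is orthogonal to all the samples has $\E\ip uX^2\lesssim\eta\,\opt_k(X)/\ln^2k$.
\end{lemma}
\begin{proof}
Use the frame given by the true mean and covariance of $X$, and put $t:=\eta\Delta/\ln^2k$. By~\eqref{eq:basic}, $t\le\theta$, and so $M(t)\le\Delta/t=\eta^{-1}\ln^2k$. By Lemma~\ref{le:lowerloss} and scaling, it suffices to show that no vector of
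\[
\mathcal U:=\{u:\E\ip uX^2=1,\ t|u|^2\le1\}
\]
is orthogonal to all the samples $x_1,\dots,x_{N_1}$.

Let $A:=\E XX^\top$. Every $u\in\mathcal U$ has $u^\top(A+t\,\Id)u\le2$. Since $A$ is a rank-one perturbation of the covariance, interlacing gives $\mathrm{tr}\,A(A+t\,\Id)^{-1}\le1+M(t)$. For independent random signs $\sigma_l$, Cauchy--Schwarz therefore yields
\[
\E\sup_{u\in\mathcal U}\Big|\frac1{N_1}\sum_l\sigma_l\ip u{x_l}\Big|\le\sqrt{\frac{2(1+M(t))}{N_1}} .
\]
Let $\psi(z):=\min\{|z|,1\}$. By symmetrization and contraction, the expected supremum over $\mathcal U$ of $\big|\frac1{N_1}\sum_l\psi(\ip u{x_l})-\E\psi(\ip uX)\big|$ is at most four times this bound. On the other hand, Theorem~\ref{th:known}(i) and the Paley--Zygmund inequality give $\E\psi(\ip uX)\ge c$ on $\mathcal U$. A vector of $\mathcal U$ orthogonal to all the samples would thus make the supremum at least $c$. Markov's inequality and the choice of $N_1$ finish the proof.\qed
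\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
\textbf{Line 1.} With probability at least $0.99$, the conclusion of Lemma~\ref{le:span} holds for every $i$. Let $W$ be the center of an optimal solution $Q^*$ that is nearest to $X_i$. For $y\in Q^*$, let $u_y\in S^\perp$ be the unit vector in the direction of $\E[X_i^\perp\mid W=y]$, or zero if there is none. Theorem~\ref{th:known}(i) with $r=2+\ln k$ gives
\[
\E\big|\E[X_i^\perp\mid W]\big|^2\le\E\max_{y\in Q^*}\ip{u_y}{X_i}^2\lesssim\eta\,\opt_k(X_i).
\]
Consequently,
\[
\loss(X_i,Q^*)\ge\E|X_i^S-W^S|^2+\E|X_i^\perp|^2-C\eta\,\opt_k(X_i).
\]
Let $\opt^S$ be the optimum of the projected instance, and put $\tau^\perp:=\sum_iw_i\E|X_i^\perp|^2$. Summing over $i$ gives $\opt^S+\tau^\perp\le(1+C\eta)\opt$. We run Algorithm~\ref{alg:list} inside $S$, and for $Q\subset S$ the true loss is exactly the projected loss plus $\tau^\perp$. It therefore suffices to solve the projected instance, and to estimate $\opt^S$ and $\tau^\perp$, within factors $1\pm C\eta$.

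\textbf{Line 2.} Each $X_i^S$ is log-concave, of some dimension $p$ with $1\le p\le nN_1$. Pass to its isotropic coordinates. The empirical mean of $N_2$ samples has expected squared norm $p/N_2$. By Theorem~\ref{th:known}(i), their second moment matrix has expected squared Hilbert--Schmidt distance $O(p^2/N_2)$ from the identity. So with probability at least $1-1/(100n)$, the empirical mean has norm at most $1/2$ and the empirical covariance is within $1/3$ of the identity in operator norm. In that case $X_i^S$ fits frame $i$.

\textbf{Lines 3--5.} By Theorem~\ref{th:list}(iii) and Chebyshev's inequality, an average over $(n/\eta)^C$ samples estimates the projected loss of a fixed $Q\in\List$ within $1\pm\eta$, with probability at least $3/4$. The same holds for $\tau^\perp$ by Theorem~\ref{th:known}(i). Medians of $O(\log(2|\List|))$ such averages are all accurate with probability at least $0.99$. By Theorem~\ref{th:list}(i), both outputs are then correct within a factor $1\pm C\eta$, which suffices for $\eta=c\eps$. Theorem~\ref{th:list}(ii) bounds the number of samples.\qed
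\end{proof}

\section{Proofs of the lower bounds}\label{ap:lower}
We construct many convex bodies of almost equal volume with exponentially small overlaps. They are level sets of high-temperature multi-spin densities.

\begin{lemma}\label{le:bodies}
Fix an integer $q\ge3$. There is $\delta\in[cq^{-5},1]$ such that the following holds as $b\to\infty$, with $d:=qb$. There are a number $h$ and at least $\exp(cb^q)$ convex bodies $\A_J\subset\R^d$ such that $B(0,\sqrt b)\subseteq\A_J\subseteq B(0,2\sqrt d)$ and
\[
\vol(\A_J)=e^{h+o(d)},\qquad\vol(\A_J\cap\A_{J'})\le e^{h-\delta d+o(d)}\quad(J\ne J').
\]
\end{lemma}
\begin{proof}
Write $x=(x_1,\dots,x_q)$ with $x_a\in\R^b$. Let $\Omega$ be the set where $|x_a|\le(1+1/q)\sqrt b$ for all $a$. Put $\gamma:=c_0/q^2$ for a small constant $c_0$. For a tensor $J$ of order $q$, let
\[
\Phi_J(x):=\gamma\,b^{-(q-1)/2}\ip J{x_1\otimes\dots\otimes x_q}.
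\]
By Hoeffding's inequality and a $1/(2q)$-net of each unit sphere, at least half of the $\pm1$ tensors satisfy $|\ip J{u_1\otimes\dots\otimes u_q}|\le Cq\sqrt b$ for all unit vectors $u_a$. Among them choose greedily $\exp(cb^q)$ tensors that pairwise differ in at least a quarter of their entries, so that $|J-J'|^2\ge b^q$. For $J$ in their convex hull and $x\in\Omega$, the choice of $c_0$ gives
\[
|\Phi_J(x)|\le\frac b{4q},\qquad|\nabla_{x_a}\Phi_J(x)|\le\frac{\sqrt b}{4q},\qquad\|\nabla^2\Phi_J(x)\|_{\mathrm{op}}\le\frac14 .
\]
So $V_J:=|x|^2/2-\Phi_J$ is convex on $\Omega$. Let $p_J:=e^{-V_J-\psi(J)}\one_\Omega$, where $\psi(J)$ normalizes $p_J$ to a density.

Under $p_J$, a block $x_a$ conditioned on the others is a Gaussian with identity covariance and mean of norm at most $\sqrt b/(4q)$, restricted to a ball of radius $(1+1/q)\sqrt b$. The restriction removes exponentially small mass. The conditional covariance is therefore at least $(1-o(1))\Id$, uniformly in the other blocks.

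It follows that the variance of a multilinear form is at least $1-o(1)$ times the sum of the second moments of its partial derivatives in one block. These derivatives are multilinear in the remaining blocks. By induction, $\Var\,\Phi_T\ge\frac12\gamma^2b^{-(q-1)}|T|^2$ for every tensor $T$. This variance is the second derivative of $\psi$ in direction $T$. Hence, for distinct chosen tensors,
\[
\int\sqrt{p_Jp_{J'}}=\exp\Big(\psi\big(\tfrac{J+J'}2\big)-\tfrac{\psi(J)+\psi(J')}2\Big)\le e^{-\gamma^2b/16}=e^{-\delta d},\qquad\delta:=\frac{\gamma^2}{16q}.
\]

The entropies $\E V_J+\psi(J)$ of the $p_J$ lie in an interval of length $O(d)$. Keeping an $\Omega(1/d)$ fraction of the tensors, we may assume that they lie in some $[h,h+1]$. Let $\A_J:=\{p_J\ge e^{-h-3\sqrt d}\}$, which is a convex body. By Theorem~\ref{th:known}(vii), at least $3/4$ of the mass of $p_J$ lies where $|\ln p_J+h|\le3\sqrt d$. So $\vol(\A_J)=e^{h+o(d)}$. Moreover, $\vol(\A_J\cap\A_{J'})\le e^{h+3\sqrt d}\int\sqrt{p_Jp_{J'}}$.

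Finally, $\A_J$ contains every $x\in\Omega$ with $V_J(x)\le\E V_J$, and $\E V_J\ge(1-o(1))d/2-b/(4q)$. Since $q\ge3$, this includes the ball $B(0,\sqrt b)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
Choose $q=\lfloor c\eps^{-1/5}\rfloor\ge3$ so that $\eps\le\delta/20$ in Lemma~\ref{le:bodies}. Let $a:=\ln(100\sqrt q/\delta)$ and $b:=\lfloor\ln k/(aq)\rfloor$, and let $k\to\infty$. Define $r$ by $k\,\vol(B(0,r))=e^{h+\delta d/10}$. The two inclusions in Lemma~\ref{le:bodies} give $c_q\sqrt b\le r\le\delta\sqrt b/20$, where $c_q>0$ depends only on $q$.

\emph{The optimum.} Place $k$ centers independently and uniformly in the set $\A_J+B(0,r)$, which is contained in $(1+\delta/20)\A_J$. A given point of $\A_J$ has no center within distance $r$ with probability at most $\exp(-e^{\delta d/20-o(d)})$. All distances are $O(\sqrt d)$, so the optimal loss of $\A_J$ is at most $(1+o(1))r^2$.

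\emph{One solution serves few bodies.} Call $Q$ \emph{good} for $J$ if it is a $(1+\eps)$-approximation for $\A_J$. Let $E_Q$ be the union of the balls of radius $e^{\delta/10}r$ about the points of $Q$. Then $\vol(E_Q)\le e^{h+\delta d/5}$. If $Q$ is good for $J$, Markov's inequality shows that $E_Q$ contains a $c\delta$ fraction of $\A_J$. If $Q$ were good for $L:=\lceil e^{\delta d/2}\rceil$ tensors, inclusion--exclusion would give
\[
\vol(E_Q)\ge Le^{h-o(d)}-L^2e^{h-\delta d+o(d)}=e^{h+\delta d/2-o(d)},
\]
which is a contradiction.

\emph{Counting.} Run the algorithm on $N$ uniform points of $B(0,2\sqrt d)$. For each $J$, all the points fall in $\A_J$ with probability at least $(2\sqrt q)^{-dN}$, and conditioned on this they are uniform in $\A_J$. So the expected number of tensors for which the output is good is at least $\frac12\exp(cb^q)(2\sqrt q)^{-dN}$. This is less than $L$. Hence $N\ge c_qb^{q-1}\ge(\log k)^{q-2}$ for large $k$.\qed
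\end{proof}

\begin{proof}[of Proposition~\ref{pr:strong}]
Let $a:=k^{-2/3}$, and let $Q$ consist of the midpoints of $k$ equal parts of $[0,1]$. Its loss on $[0,1]$ is $1/(12k^2)$. Its loss on $[0,1+a]$ is at least $\big(1/(12k^2)+a^3/3\big)/2=5/(24k^2)$. So the algorithm distinguishes these two segments with probability at least $9/10$. The total variation distance between the two laws of the sample is therefore at least $4/5$. It is also at most $Na$.\qed
\end{proof}

\end{document}
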